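\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Asymptotic Normality of the MLE in Affine
Preferential Attachment Models with Random Initial Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao and van der Vaart proved that the maximum likelihood estimator (MLE) of the
affine parameter of a preferential attachment network with random initial
degrees is asymptotically normal. We give a short proof that uses no earlier
result on random graphs. Consistency and normality both follow from the
convergence of one difference quotient of the score, whose limit is positive by
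Jensen's inequality. The initial degrees need only have a finite mean, instead
of a finite variance.
\end{abstract}
\end{frontmatter}

\section{Introduction and Notations}
\label{sec:intro}
A \emph{preferential attachment} (PA) network \cite{BA} grows one vertex at a
time, and newcomers favour vertices that already have many neighbours. In the
\emph{affine} model a vertex of degree $k$ attracts a new edge with probability
proportional to $k+\delta$. In the version with \emph{random initial degrees},
studied in \cite{DEHH}, the numbers of edges $m_1,m_2,\ldots$ brought by the
successive vertices are independent and identically distributed (\textsc{iid}).

The main result of Gao and van der Vaart \cite[Theorem~2]{GV} concerns the
estimation of $\delta$ in this model. If $\bbE m_1^2<\infty$ and the true value
$\delta_0$ is interior to a compact parameter interval, then the MLE
$\hat\delta_n$ at time $n$ satisfies
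\[
  \sqrt n(\hat\delta_n-\delta_0)\rightsquigarrow N(0,\nu_0^{-1}),
\]
where $\nu_0$ is an explicit functional of the limiting degree distribution.

Their proof has five parts. Convergence of the empirical degree distribution is
imported from \cite{DEHH}, where it rests on concentration inequalities,
truncation and coupling. The score is shown to converge uniformly, by means of
tail estimates. Its limit is shown to have a single zero, by differentiating the
degree recursion with respect to $\delta$ and following the sign changes. The
martingale central limit theorem is applied at $\delta_0$. Finally, the second
derivative of the log likelihood is shown to converge uniformly near $\delta_0$.
We know of no other proof for random initial degrees. The analogous theorems for
directed networks \cite{WWDR} and for parametric PA trees \cite{GV2} have a
similar architecture, the latter with branching processes supplying the laws of
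large numbers. Work on changepoints and anomalies \cite{CWZ,BBCH,LHL} builds on
\cite{GV}.

In this paper we keep the martingale central limit theorem and replace the other
four parts by two short lemmas. There are two simplifications.

The first is to measure time in edges, and to follow the degrees of all vertices
jointly with the degrees of the chosen vertices. Two linear relations tie these
distributions together and force both to converge almost surely
(Lemma~\ref{lem:degrees}). This removes the appeal to \cite{DEHH}, and also the
double sums with random ranges that called for a second moment.

The second is to study the difference quotient of the score between $\delta_0$
and $\delta$, rather than the score and its derivative. The quotient weights
degree $k$ by $O(k^{-2})$, so its uniform convergence needs no tail estimate.
Its limit is a multiple of the gap in Jensen's inequality, and hence is positive
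on the whole parameter interval (Lemma~\ref{lem:slope}). This one fact gives
consistency, replaces the Taylor expansion, and shows that $\nu_0>0$. The
resulting Theorem~\ref{thm:main} is the theorem of \cite{GV} under the weaker
condition $\bbE m_1<\infty$.

Several ingredients have precedents. The likelihood and the treatment of the
score as a martingale are from \cite{GV}, and the counting identity in
Lemma~\ref{lem:degrees} is a form of one used in \cite{GV,GVCH}. Induction on
the degree is standard for PA models (see \cite[Chapter~8]{H}), as is the use of
stochastic approximation for almost sure limits (see e.g.\ \cite{DO}). We close
the induction with an easy case of Mercer's theorem on Ces\`aro means \cite{M},
which we prove on the spot. Extracting the factor $\delta-\delta_0$ from the
\emph{limiting} score is, to our recollection, the idea behind
\cite[Lemma~A.1]{WWDR}. For trees, a short monotonicity proof that the limiting
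score has one zero is given in \cite[Lemmas~4.3--4.5]{GV2}, and for fixed
initial degrees a multiple of our Jensen gap appears in \cite{BBCH}. Our
contribution is the reduction of the entire theorem, degree asymptotics
included, to the two lemmas.

Section~\ref{sec:mle} sets up the model and the identity for the score.
Section~\ref{sec:consistency} contains the two lemmas and consistency, and
Section~\ref{sec:an} the main theorem. Section~\ref{sec:lan} notes that
efficiency follows as well. We write $\rightsquigarrow$ for convergence in
distribution and $\overline X_j=j^{-1}\sum_{l=1}^jX_l$.

\section{Construction of the MLE}
\label{sec:mle}
Let $(m_t)_{t\ge1}$ be \textsc{iid} positive integers with $r_k=\bbP(m_1=k)$ and
$\mu=\bbE m_1<\infty$, and put $M_t=m_1+\cdots+m_t$. Given this sequence, the
network at time $1$ has two vertices $v_0,v_1$, joined by $m_1$ edges. At time
$t\ge2$ a vertex $v_t$ arrives and attaches $m_t$ edges, one after the other.
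Each edge chooses its other end among the \emph{eligible} vertices
$v_0,\ldots,v_{t-1}$, with probability proportional to the current degree plus
$\delta$. Degrees are updated after every edge. The parameter set is $[-a,b]$,
with $-1<-a<b<\infty$, and probabilities refer to a true value $\delta_0$ in
this set.

By the strong law of large numbers, almost every sequence $(m_t)$ satisfies
\begin{equation}
  \frac{M_t}{t}\to\mu,\qquad
  \frac1t\sum_{s=1}^t1_{\{m_s=k\}}\to r_k\quad\text{for all }k\ge1.
  \label{eq:m}
\end{equation}
\emph{We condition on such a sequence and treat it as deterministic.} The
conditioning is removed at the end of the proof of Theorem~\ref{thm:main}.

Call the attachment of one edge a \emph{step}, and number the steps
$j=1,2,\ldots$ in their order of occurrence. The network at time $n$ is complete
after $J_n=M_n-m_1$ steps. Just before step $j$, let $t_j$ be the number of
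eligible vertices, $A_j$ their average degree, and $P_k(j)$ the fraction of them
that have degree $k$. If step $j$ attaches the $i$-th edge of $v_t$, then
\[
  t_j=t,\qquad j=M_{t-1}-m_1+i,\qquad A_j=\frac{2M_{t-1}+i-1}{t}\ge1 .
\]
These numbers are deterministic. Since $1\le i\le M_t-M_{t-1}=o(t)$ by
\eqref{eq:m},
\begin{equation}
  j/t_j\to\mu,\qquad A_j\to2\mu,\qquad J_n/n\to\mu .
  \label{eq:clock}
\end{equation}

Let $D_j$ be the degree of the vertex chosen at step $j$, before it receives the
edge, and let $\calF_j$ be generated by the first $j$ choices. Then $P_k(j)$ is
$\calF_{j-1}$-measurable, and
\begin{equation}
  \bbP(D_j=k\mid\calF_{j-1})=\frac{k+\delta_0}{A_j+\delta_0}\,P_k(j).
  \label{eq:rule}
\end{equation}
Under the parameter $\delta$, the vertex chosen at step $j$ had conditional
probability $(D_j+\delta)/\bigl(t_j(A_j+\delta)\bigr)$. Up to a term free of
$\delta$, the log likelihood of the first $j$ steps is therefore
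$j\ell_j(\delta)$, for
\[
  \ell_j(\delta)=\frac1j\sum_{l=1}^j\log\frac{D_l+\delta}{A_l+\delta}.
\]
The MLE $\hat\delta_n$ is any measurable maximiser of $\ell_{J_n}$ over
$[-a,b]$. This is the estimator of \cite{GV}, whose criterion $\iota_n$ differs
from $\ell_{J_n}$ by a positive factor and an additive term, both free of
$\delta$.

The score at $\delta_0$ is $\ell_j'(\delta_0)=\overline Y_j$, where
\[
  Y_j=\frac1{D_j+\delta_0}-\frac1{A_j+\delta_0}.
\]
By \eqref{eq:rule} and $\sum_kP_k(j)=1$, the $Y_j$ are martingale differences.
They are bounded in absolute value by $1/(1+\delta_0)$. Let
$Q_k(j)=j^{-1}\sum_{l=1}^j1_{\{D_l=k\}}$ be the empirical distribution of the
chosen degrees. Subtracting $\ell_j'(\delta_0)$ from $\ell_j'(\delta)$ term by
term gives the exact identity
\begin{equation}
  \ell_j'(\delta)=\overline Y_j-(\delta-\delta_0)H_j(\delta),
  \label{eq:identity}
\end{equation}
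where
\begin{equation}
  H_j(\delta)=\sum_{k=1}^\infty\frac{Q_k(j)}{(k+\delta)(k+\delta_0)}
  -\frac1j\sum_{l=1}^j\frac1{(A_l+\delta)(A_l+\delta_0)}.
  \label{eq:Hj}
\end{equation}

\section{Consistency}
\label{sec:consistency}
We use the strong law and the central limit theorem for martingales, in the
following special case of Theorem~2.18 and Corollary~3.1 of \cite{HH}.

\begin{proposition}
\label{prop:mart}
Let $(X_j)$ be martingale differences relative to a filtration $(\calF_j)$, with
$|X_j|\le C$ for a constant $C$. Then $\overline X_j\to0$ almost surely. If
moreover $\bbE[X_j^2\mid\calF_{j-1}]\to v$ almost surely, for a constant $v>0$,
then $\sqrt j\,\overline X_j\rightsquigarrow N(0,v)$.
\end{proposition}

Put $c_k=(k+\delta_0)/(2\mu+\delta_0)$, which is positive for $k\ge1$. Starting
from $q_0=0$, define $p_k$ and $q_k$ by
\begin{equation}
  p_k=r_k+\mu q_{k-1}-\mu q_k,\qquad q_k=c_kp_k,\qquad k\ge1,
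  \label{eq:pq}
\end{equation}
so that $p_k=(r_k+\mu q_{k-1})/(1+\mu c_k)$. These are the numbers $p_k^{(0)}$
and $q_k^{(0)}$ of \cite[equations (9) and (14)]{GV}.

\begin{lemma}
\label{lem:degrees}
Almost surely, $P_k(j)\to p_k$ and $Q_k(j)\to q_k$ as $j\to\infty$, for every
$k\ge1$. The sequence $(p_k)$ is a nondegenerate probability distribution with
mean at most $2\mu$.
\end{lemma}

\begin{proof}
We first show that $P_k(j)$ and $Q_k(j)$ satisfy an approximate form of
\eqref{eq:pq}. An eligible vertex acquires degree $k$ either as its initial
degree or by being chosen at degree $k-1$, and loses it by being chosen at
degree $k$. So, if $R_k(j)$ of the $t_j$ eligible vertices have initial degree
$k$, then $t_jP_k(j)$ equals $R_k(j)+jQ_{k-1}(j)-jQ_k(j)$, up to an error of at
most $1$ from step $j$ itself. Dividing by $t_j$ and using \eqref{eq:m} and
\eqref{eq:clock}, we get
\begin{equation}
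  P_k(j)=r_k+\mu Q_{k-1}(j)-\mu Q_k(j)+o(1).
  \label{eq:balance}
\end{equation}
Next, the probability in \eqref{eq:rule} is $c_kP_k(j)+o(1)$. Applying
Proposition~\ref{prop:mart} to $1_{\{D_j=k\}}-\bbP(D_j=k\mid\calF_{j-1})$ shows
that, almost surely, for every $k\ge1$,
\begin{equation}
  Q_k(j)=\frac{c_k}j\sum_{l=1}^jP_k(l)+o(1).
  \label{eq:average}
\end{equation}

Fix an outcome for which this holds. We use induction on $k$, starting from
$Q_0(j)=0=q_0$. Suppose that $Q_{k-1}(j)\to q_{k-1}$, and set
$s_j=\sum_{l=1}^j(P_k(l)-p_k)$. Subtracting \eqref{eq:pq} from
\eqref{eq:balance} and \eqref{eq:average} gives
\begin{equation}
  P_k(j)-p_k=-\mu\bigl(Q_k(j)-q_k\bigr)+o(1),\qquad
  Q_k(j)-q_k=c_k\frac{s_j}j+o(1).
  \label{eq:errors}
\end{equation}
As $P_k(j)-p_k=s_j-s_{j-1}$, it follows that $(1+\mu c_k/j)s_j=s_{j-1}+o(1)$.
Hence $|s_j|\le|s_{j-1}|+o(1)$, and so $s_j/j\to0$. Now \eqref{eq:errors} gives
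$Q_k(j)\to q_k$ and $P_k(j)\to p_k$, which completes the induction.

The distributions $(P_k(j))_{k\ge1}$ have means $A_j\to2\mu$. They are therefore
tight, so that $\sum_kp_k=1$, and $\sum_kkp_k\le2\mu$ by Fatou's lemma. Finally,
$p_k>0$ implies $p_{k+1}>0$ by \eqref{eq:pq}, so $(p_k)$ is not a point mass.
\end{proof}

\begin{lemma}
\label{lem:slope}
Almost surely, $H_j$ converges uniformly on $[-a,b]$ to
\[
  H(\delta)=\frac1{2\mu+\delta_0}
  \Bigl(\sum_{k=1}^\infty\frac{p_k}{k+\delta}-\frac1{2\mu+\delta}\Bigr).
\]
The function $H$ is continuous and strictly positive on $[-a,b]$.
\end{lemma}

\begin{proof}
Replacing $Q_k(j)$ by $q_k=c_kp_k$ and $A_l$ by $2\mu$ in \eqref{eq:Hj} produces
$H(\delta)$. The map $x\mapsto1/((x+\delta)(x+\delta_0))$ has Lipschitz constant
at most $2/(1-a)^3$ on $[1,\infty)$, whence
\[
  \sup_{\delta\in[-a,b]}|H_j(\delta)-H(\delta)|
  \le\sum_{k=1}^\infty\frac{|Q_k(j)-q_k|}{(k-a)^2}
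  +\frac2{(1-a)^3}\,\frac1j\sum_{l=1}^j|A_l-2\mu| .
\]
By Lemma~\ref{lem:degrees} the numerators in the series are at most $1$ and tend
to zero almost surely, so the series tends to zero by dominated convergence. The
last term tends to zero by \eqref{eq:clock}. As a uniform limit of continuous
functions, $H$ is continuous. Because $x\mapsto1/(x+\delta)$ is strictly convex
and decreasing on $[1,\infty)$, Jensen's inequality and the last assertion of
Lemma~\ref{lem:degrees} give
\[
  \sum_k\frac{p_k}{k+\delta}>\frac1{\sum_kkp_k+\delta}\ge\frac1{2\mu+\delta}.
  \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:consistency}
For every $\delta_0\in[-a,b]$ we have $\hat\delta_n\to\delta_0$ almost surely.
\end{theorem}

\begin{proof}
Moving from $\hat\delta_n$ towards $\delta_0$ cannot increase the likelihood, so
$(\hat\delta_n-\delta_0)\ell_{J_n}'(\hat\delta_n)\ge0$, even if $\hat\delta_n$
is an endpoint. By \eqref{eq:identity} this implies
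\[
  |\hat\delta_n-\delta_0|\,H_{J_n}(\hat\delta_n)\le|\overline Y_{J_n}| .
\]
Almost surely, the right side tends to zero by Proposition~\ref{prop:mart},
while $\liminf_nH_{J_n}(\hat\delta_n)\ge\min_{[-a,b]}H>0$ by
Lemma~\ref{lem:slope}.
\end{proof}

\section{Asymptotic Normality}
\label{sec:an}
Define
\[
  \nu_0=\mu H(\delta_0)
  =\sum_{k=1}^\infty\frac{\mu q_k}{(k+\delta_0)^2}-\frac{\mu}{(2\mu+\delta_0)^2}.
\]
The second expression is the one in \cite{GV}, and the first shows that
$\nu_0>0$. We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Suppose that $\bbE m_1<\infty$ and $\delta_0\in(-a,b)$. Then
\[
  \sqrt n(\hat\delta_n-\delta_0)\rightsquigarrow N(0,\nu_0^{-1}),
\]
both given almost every sequence $(m_t)$ and unconditionally.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:degrees} the distributions $(P_k(j))_{k\ge1}$ converge weakly
to $(p_k)$, almost surely. As $k\mapsto1/(k+\delta_0)$ is bounded,
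\eqref{eq:rule} and \eqref{eq:clock} give
\[
  \bbE[Y_j^2\mid\calF_{j-1}]
  =\frac1{A_j+\delta_0}
  \Bigl(\sum_{k=1}^\infty\frac{P_k(j)}{k+\delta_0}-\frac1{A_j+\delta_0}\Bigr)
  \to H(\delta_0),\quad\text{a.s.}
\]
Thus $\sqrt j\,\overline Y_j\rightsquigarrow N(0,H(\delta_0))$, by
Proposition~\ref{prop:mart}. Since $J_n$ is deterministic and $J_n/n\to\mu$,
\[
  \Delta_n:=\frac{J_n}{\sqrt n}\,\overline Y_{J_n}\rightsquigarrow N(0,\nu_0).
\]
By Theorem~\ref{thm:consistency}, almost surely $\hat\delta_n$ is an interior
point for all large $n$, and then $\ell_{J_n}'(\hat\delta_n)=0$. In view of
\eqref{eq:identity} this equation reads
\begin{equation}
  \sqrt n(\hat\delta_n-\delta_0)\cdot\frac{J_n}n\,H_{J_n}(\hat\delta_n)=\Delta_n .
  \label{eq:final}
\end{equation}
The factor $(J_n/n)H_{J_n}(\hat\delta_n)$ tends to $\nu_0$ almost surely, by
Lemma~\ref{lem:slope} and Theorem~\ref{thm:consistency}. Slutsky's lemma now
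gives the assertion for every sequence $(m_t)$ that satisfies \eqref{eq:m}.

The limit law is the same for all these sequences. Integrating the conditional
distribution functions over $(m_t)$ gives the unconditional assertion, by
dominated convergence.
\end{proof}

The initial degrees entered only through \eqref{eq:m}. The theorem therefore
also holds if $(m_t)$ is stationary and ergodic with finite mean, or is any
fixed sequence that satisfies \eqref{eq:m}.

\section{Local Asymptotic Normality and Efficiency}
\label{sec:lan}
The efficiency statement of \cite[Section~5]{GV} comes from the same identity.
For fixed $h\in\mathbb R$ and interior $\delta_0$, integrating
\eqref{eq:identity} and applying Lemma~\ref{lem:slope} shows that the log
likelihood ratio of $\delta_0+h/\sqrt n$ to $\delta_0$ is
\[
  h\Delta_n-J_n\int_0^{h/\sqrt n}uH_{J_n}(\delta_0+u)\,du
  =h\Delta_n-\tfrac12h^2\nu_0+o(1),\quad\text{a.s.}
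\]
The model is thus locally asymptotically normal with information $\nu_0$. By
\eqref{eq:final} we have
$\sqrt n(\hat\delta_n-\delta_0)=\Delta_n/\nu_0+o_P(1)$, which is the expansion
that characterises efficient estimators in such a model.

\end{document}
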